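# Space-Filling Properly Quasiconvex Maps and the Dimension of Their Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large the range of a properly quasiconvex map can be. If the ordering cone of a Banach space has nonempty interior, every $\sigma$-compact set lies in the range of a continuous properly quasiconvex map defined on the plane. If $\mathbb R^m$ is ordered by a pointed cone with nonempty interior, $n,m\ge2$, and $0<\alpha<1/2$, the largest Hausdorff dimension of the range of a locally $\alpha$-Hölder properly quasiconvex map from $\mathbb R^n$ into $\mathbb R^m$ is $\min\{m,\,1+(n-1)/(2\alpha)\}$. For $m\ge n$, such a map can be onto if and only if $\alpha<(n-1)/(2(m-1))$; at the critical exponent, the range always has measure zero. As an application, we show that a cost function on a square which meets the usual hypotheses for the strong Debreu-type equilibrium problem may induce preferences that no finite set of criteria represents.

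**Key Words.** Properly quasiconvex maps, strong vector equilibrium problems, Debreu-type equilibrium problems, space-filling maps, Hausdorff dimension, Sard-type theorems.

## 1. Introduction and Formulations

In 1989, Ferro (Ref. 1) used proper quasiconvexity to prove a minimax theorem for vector-valued functions. Fu (Ref. 2) showed that the same hypothesis yields strong solutions of vector quasiequilibrium problems. Ansari, Lin, and Su (Ref. 3) extended this to systems of simultaneous problems, with applications to saddle points and Debreu-type equilibria. See also Gong (Ref. 4).

Let $Z$ be a real Banach space, ordered by a closed convex cone $P\ne Z$, so that $z\le z'$ means $z'-z\in P$. A map $f$ from a convex set $K$ into $Z$ is *properly quasiconvex* if, for all $a,b\in K$ and $z\in[a,b]$,
$$f(z)\le f(a)\quad\text{or}\quad f(z)\le f(b).\tag{1}$$

One may suspect that (1) leaves no room for several independent criteria. At a point of differentiability, all directional derivatives lie in $P\cup(-P)$. If $P$ is pointed, the derivative therefore has rank at most one. By a theorem of Esmayli and Hajłasz (Ref. 5), a Lipschitz properly quasiconvex map from a cube into $\mathbb R^m$ then factors through a metric tree.

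The existence theorems of Ref. 3, however, assume only continuity, and two criteria can then be independent. Mas-Colell (Ref. 6) found different convex preferences with the same demand, and quasiconvex functions with the same normal cones may have different sublevel sets (see Ref. 7). Bonatti and Franks (Ref. 8) constructed a family of planar foliations with $C^r$ leaves, all tangent to one Hölder vector field. After a shear, their family gives locally a properly quasiconvex map with two-dimensional range. We know of no earlier example with a range of higher dimension. For non-Lipschitz maps, we know of no earlier bound beyond the one valid for all Hölder maps.

We consider the following problems.

**(P1)** Which sets lie in the range of a continuous properly quasiconvex map on $\mathbb R^n$?

**(P2)** What is the largest dimension of the range of a locally $\alpha$-Hölder properly quasiconvex map from $\mathbb R^n$ into $\mathbb R^m$?

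**(P3)** For which $\alpha$ can such a map be onto?

Let $n,m\ge2$ and put
$$k=n-1,\qquad d=1+\frac{n-1}{2\alpha}.$$

In Section 3, we assume that $P$ has nonempty interior. We answer (P1) by showing that every $\sigma$-compact set occurs, already for $n=2$, and we construct the Hölder examples. In Section 4, we assume that $P\subset\mathbb R^m$ is pointed. We prove that, on an open convex domain, the range has zero $d$-dimensional Hausdorff measure.

For pointed cones with nonempty interior, these results match. The answer to (P2) is $\min\{m,d\}$ when $\alpha<1/2$. The answer to (P3) is $\alpha<(n-1)/(2(m-1))$ when $m\ge n$. For instance, a locally $\alpha$-Hölder properly quasiconvex map of the plane onto $\mathbb R^3$ exists exactly when $\alpha<1/4$. For unrestricted Hölder maps from $\mathbb R^n$ onto $\mathbb R^m$, the critical exponent is $n/m$, and it is attained (Ref. 9). In Section 5, we give applications to the Debreu-type equilibrium problem.

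Several devices are borrowed. Moving a Cantor staircase across a set where the leaves are pinched comes from Ref. 8, and filling a cube by nested boxes follows Kaufman (Ref. 10). The upper bounds use the parametrization of a convex surface by point plus normal, as in Dudley (Ref. 11), and Sard's covering along a degenerate direction (Ref. 12).

We write $P^*$ for the dual cone, $\mathcal H^s$ for Hausdorff measure, and $\dim$ for Hausdorff dimension. The least number of sets of diameter at most $\delta$ that cover $A$ is $\mathcal N(A,\delta)$. Points of $\mathbb R^n$ are written as $(x,y)\in\mathbb R^k\times\mathbb R$. Hölder exponents belong to $(0,1]$.

## 2. Preliminaries

**Lemma 2.1.**

(i) If $f$ is properly quasiconvex and $\psi\in P^*$, then $\psi\circ f$ is quasiconvex.

(ii) A pointwise limit of properly quasiconvex maps is properly quasiconvex.

(iii) If every $z\in\mathbb R^n$ lies in a closed half-space on which $f\ge f(z)$, then $f$ is properly quasiconvex.

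**Proof.** Part (i) is immediate. For (ii), one alternative in (1) holds along a subsequence, and $P$ is closed. For (iii), a half-space containing a point of $[a,b]$ contains $a$ or $b$. □

When $P\subset\mathbb R^m$ is pointed, $P^*$ has nonempty interior. We then fix $\phi\in P^*$ such that $|z|\le\phi(z)$ for all $z\in P$, and we put $q=\phi\circ f$.

**Lemma 2.2.** Let $P\subset\mathbb R^m$ be pointed and let $f$ be continuous and properly quasiconvex. If $q\ge q(a)$ on $[a,b]$, then
$$f(a)\le f(b),\qquad |f(b)-f(a)|\le q(b)-q(a).$$

**Proof.** The two alternatives in (1) define nonempty closed sets covering $[a,b]$, so they have a common point $z$. Then $|f(a)-f(z)|\le q(a)-q(z)\le0$. Hence $f(a)=f(z)\le f(b)$, and the estimate follows from the choice of $\phi$. □

We also need three classical results. We denote by $\partial g(x)$ the set of supergradients of a concave function $g$ at $x$.

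**Lemma 2.3.** See Ref. 13.

(i) A Lipschitz map $X:\mathbb R^k\to\mathbb R^k$ is differentiable almost everywhere. If $A$ is a null set, then $\det DX=0$ almost everywhere on $X^{-1}(A)$.

(ii) A concave function on an open convex subset of $\mathbb R^k$ has a second-order Taylor expansion at almost every point.

**Lemma 2.4.** See Ref. 14. Let $V\subset\mathbb R^k$ be an open ball and let $g:\overline V\to\mathbb R$ be concave and upper semicontinuous. For $\zeta\in\mathbb R^k$, the function $|x-\zeta|^2/2-g(x)$ has a unique minimizer $X(\zeta)$ on $\overline V$. The map $X$ is monotone and 1-Lipschitz. For $x\in V$, we have $x=X(\zeta)$ if and only if $x-\zeta\in\partial g(x)$.

**Lemma 2.5.** See Ref. 15. Let $\ell\ge2$ be an integer and let $\mathcal D\subset\{0,\dots,\ell-1\}^m$ have $N\ge1$ elements. The set of sums $\sum_{j\ge1}\ell^{-j}z_j$, with $z_j\in\mathcal D$, has dimension $\log N/\log\ell$.

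## 3. Existence Results for Space-Filling Maps

In this section, $n\ge2$ and $P$ has nonempty interior. Fix $e$ such that the closed unit ball centered at $e$ lies in $P$, and let
$$B^*=\{\psi\in P^*:\psi(e)=1\}.$$
This is a weak\* compact base of $P^*$, as required in Ref. 3, and its elements have norm at most 1. We have $z\ge0$ if and only if $\psi(z)\ge0$ for all $\psi\in B^*$. Put
$$F_0(x,y)=ye,\qquad \Omega=(-1,1)^k\times(-9,9).$$

**Definition 3.1.** Let $M>0$. A continuous map $F:\mathbb R^n\to Z$ is *$M$-regular* if:

(a) for all $\psi\in B^*$ and $x\in\mathbb R^k$, the function $y\mapsto\psi(F(x,y))$ is an increasing homeomorphism of $\mathbb R$, so that each set $\{\psi\circ F=t\}$ is the graph of a continuous function $h_{\psi,t}:\mathbb R^k\to\mathbb R$;

(b) each $h_{\psi,t}$ has an $M$-Lipschitz gradient;

(c) any two of these functions have the same gradient wherever they have the same value.

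A map is *admissible* if, for some $M$, it is a uniform limit of $M$-regular maps that equal $F_0$ outside $\Omega$.

**Lemma 3.1.**

(i) If $F$ is $M$-regular, then $f(x,y)=F(x,y+M|x|^2/2)$ is properly quasiconvex.

(ii) Let $S(x,y)=(x_0+\lambda x,\,y_0+\mu y)$, where $\lambda,\mu>0$, and let $z\in Z$, $r>0$. If $F$ is $M$-regular, then $z+rF\circ S^{-1}$ is $(M\mu/\lambda^2)$-regular.

(iii) Suppose that $F$ agrees near every point with some $M$-regular map and that, for each $x$, $F(x,y)=ye$ for large $|y|$. Then $F$ is $M$-regular.

**Proof.** Fix $z\in\mathbb R^n$. For $\psi\in B^*$, the set $\{\psi\circ f\ge\psi(f(z))\}$ is the epigraph of a concave function $h_{\psi,t}-M|x|^2/2$ whose graph passes through $z$. By (c), the tangent plane at $z$ does not depend on $\psi$. Thus $f\ge f(z)$ on the closed half-space above this plane, and Lemma 2.1(iii) gives (i).

In (ii), the level functions become $y_0+\mu h((x-x_0)/\lambda)$. In (iii), strict monotonicity and conditions (b) and (c) are local properties. □

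**Lemma 3.2.** Let $0<\alpha<1/2$. There are a compact set $E\subset[2,3]$ of measure at least $1/2$ and a number $\varepsilon>0$ such that, for every interval $I$ of length $|I|\le1$,
$$\int_I\min\{1,\operatorname{dist}(s,E)\}\,ds\ge\varepsilon|I|^{1/\alpha}.$$

**Proof.** Put $\beta=1/(2\alpha)>1$ and let $0<\eta\le1/2$. Remove from $[2,3]$ the open intervals of radius $\eta2^{-j\beta}$ centered at the points $i2^{-j}$, for $i\in\mathbb Z$ and $j\ge1$. The measure removed is at most $\sum_j(2^j+1)2\eta2^{-j\beta}$, which is at most $1/2$ for small $\eta$.

Given $I$, choose $j$ with $|I|/4<2^{-j}\le|I|/2$. The middle half of $I$ contains a point $i2^{-j}$. The corresponding interval lies in $I$ and misses $E$. Hence the integral is at least $(\eta2^{-j\beta})^2\ge\eta^2(|I|/4)^{1/\alpha}$. □

The next lemma gives the building block. It adds prescribed vectors to the values over prescribed cubes and compresses the vertical scale there.

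**Lemma 3.3.** Let $0<\alpha<1/2$ and $\lambda>0$, and let $v_1,\dots,v_N\in Z$ have norm at most $1/4$. Let the cubes $Q_i^*=x_i+[-2\lambda,2\lambda]^k$ be pairwise disjoint subsets of $[-1/2,1/2]^k$, and put $Q_i=x_i+[-\lambda,\lambda]^k$. Then there is $M>0$ such that, for every $\sigma\in(0,1]$, there exist an $M$-regular map $\Phi$ and $y_0\in\mathbb R$ with the following properties:

(i) $\Phi-F_0$ is $\alpha$-Hölder, has compact support in $\Omega$, and is bounded in norm by $12\|e\|+1$;

(ii) for $x\in Q_i$ and $c\in[-1,2]$, the point $(x,y_0+\sigma c)$ lies in $\Omega$ and
$$\Phi(x,y_0+\sigma c)=ce+v_i.$$

**Proof.** Take $E$ and $\varepsilon$ from Lemma 3.2 and put
$$b(s)=|E\cap(-\infty,s]|/|E|.$$
The function $b$ is nondecreasing, 2-Lipschitz, and locally constant off $E$. It equals 0 on $(-\infty,2]$ and 1 on $[3,\infty)$.

Let
$$\rho(s)=\rho_0(s)\min\{1,\operatorname{dist}(s,E)\},$$
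where $\rho_0$ equals 1 outside $(3,8)$, equals $\sigma$ on $[4,7]$, and is affine on $[3,4]$, $[7,7.5]$, and $[7.5,8]$. Choose $\rho_0(7.5)$ so that $\int_1^8\rho=7$. Since $0\le\int_1^7\rho\le6$, this value lies in $[1,14]$. Thus $\rho_0\ge\sigma$, and $\rho$ is bounded and Lipschitz uniformly in $\sigma$. The function
$$H(s)=\int_1^s(\rho(t)-1)\,dt$$
vanishes outside $[1,8]$.

Choose smooth functions $\theta_i:\mathbb R^k\to[0,5]$, equal to 5 on $Q_i$ and supported in the interior of $Q_i^*$, and put $\theta=\sum_i\theta_i$. Choose a smooth function $\chi:\mathbb R^k\to[0,1]$, equal to 1 on $[-1/2,1/2]^k$ and supported in $(-1,1)^k$. Define
$$g(x,c)=c+\chi(x)H(c+\theta(x)),\qquad R(x,c)=\sum_i\bigl[b(c+\theta_i(x))-b(c)\bigr]v_i.$$
Outside the compact set $\Omega_0=\operatorname{supp}\chi\times[-4,8]\subset\Omega$, we have $g=c$ and $R=0$. Both $\nabla g$ and $R$ are Lipschitz, uniformly in $\sigma$. At each $x$, at most one term of $R$ is nonzero. Hence $\|R\|\le1/4$, and $R$ is $(1/2)$-Lipschitz in $c$.

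We have
$$\partial_cg=1-\chi(x)+\chi(x)\rho(c+\theta(x))\ge\sigma\min\{1,\operatorname{dist}(c+\theta(x),E)\}.\tag{2}$$
By Lemma 3.2,
$$g(x,c')-g(x,c)\ge\sigma\varepsilon(c'-c)^{1/\alpha}\qquad(0\le c'-c\le1).$$
Therefore $T(x,c)=(x,g(x,c))$ is a homeomorphism of $\mathbb R^n$ with a locally $\alpha$-Hölder inverse. It is the identity outside $\Omega_0$, so it maps $\Omega_0$ onto itself. Define $\Phi$ by
$$\Phi(T(x,c))=ce+R(x,c).$$
Property (i) follows. For $x\in Q_i$ and $c\in[-1,2]$, we have $c+\theta(x)\in[4,7]$. Hence $R(x,c)=v_i$ and $g(x,c)=H(5)+\sigma c$, which gives (ii) with $y_0=H(5)$.

It remains to prove regularity. For $\psi\in B^*$, the function $c\mapsto c+\psi(R(x,c))$ increases with slope at least $1/2$. This gives (a). It also shows that each level set of $c+\psi\circ R$ is a graph $c=\tau(x)$ with $\operatorname{Lip}\tau\le2\operatorname{Lip}R$. The corresponding level function of $\psi\circ\Phi$ is $h(x)=g(x,\tau(x))$. We claim that
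$$\nabla h(x)=(\nabla_xg)(x,\tau(x))\quad\text{for every }x.\tag{3}$$

Fix $\bar x$ and put $\bar c=\tau(\bar x)$. If $\partial_cg(\bar x,\bar c)=0$, then (3) holds at $\bar x$ because $g$ is differentiable and $\tau$ is Lipschitz.

Suppose that $\partial_cg(\bar x,\bar c)>0$. If $\bar x\notin\operatorname{supp}\theta$, then $R(x,\bar c)=0$ for $x$ near $\bar x$. If $\bar x\in\operatorname{supp}\theta$, then $\chi(\bar x)=1$, and the equality in (2) gives $\bar c+\theta(\bar x)\notin E$. So $b$ is constant near $\bar c+\theta(\bar x)$. In both cases, $R(\cdot,\bar c)$ is constant near $\bar x$. Then so is $\tau$, and (3) holds again.

Formula (3) gives (c), since $T$ is injective. It also gives (b), with any $M\ge\operatorname{Lip}(\nabla g)(1+2\operatorname{Lip}R)$, and this bound can be taken independent of $\sigma$. □

**Lemma 3.4.** Let $\ell\ge9$ be an integer and let $r=1/\ell$. Let $D_1,D_2,\dots$ be nonempty finite sets of vectors of norm at most $1/4$, and put
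$$\Lambda=\Bigl\{\sum_{j\ge1}r^{j-1}v_j:\ v_j\in D_j\Bigr\}.$$

(i) There is an admissible map $F$ with $\Lambda+[0,1]e\subset F(\overline\Omega)$.

(ii) Suppose that all $D_j$ equal one set $D$, that $0<\alpha<1/2$, and that some $\lambda>0$ satisfies
$$18|D|\le\lfloor1/(5\lambda)\rfloor^k,\qquad\lambda^2\le r<\lambda^{2\alpha}.\tag{4}$$
Then $F$ can be chosen locally $\alpha$-Hölder.

**Proof.** In case (i), use the exponent $\alpha=1/4$. For each $j$, choose $\lambda_j>0$ with $18|D_j|\le\lfloor1/(5\lambda_j)\rfloor^k$. There is room for $18|D_j|$ cubes as in Lemma 3.3. Index their centers as $x_{v,\iota}$, where $v\in D_j$ and $\iota$ is a residue modulo 18, and assign the vector $v$ to the cube centered at $x_{v,\iota}$. Let $M_j$ be the constant from that lemma. Choose $\mu_j\in(0,r]$ with
$$M_{j+1}\mu_j\le M_j\lambda_j^2.\tag{5}$$
Let $\Phi_j$ and $y_j$ be the map and the number given by Lemma 3.3 for $\sigma_j=\mu_j/r$. In case (ii), make the same choices for every $j$, with $\lambda_j=\lambda$ and $\mu_j=\lambda^2$.

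A *letter of level $j$* is a pair $a=(v,i)$ with $v\in D_j$ and $i\in\{0,\dots,\ell-1\}$. Put
$$S_a(x,y)=\bigl(x_{v,\,i\bmod18}+\lambda_jx,\ y_j+\mu_j(i+y)\bigr),\qquad z_a=v+ire.$$
For $|y|\le9$, we have $r(i+y)\in[-1,2]$. Lemma 3.3(ii) therefore gives $S_a(\Omega)\subset\Omega$ and
$$\Phi_j\circ S_a=z_a+rF_0\quad\text{on }\Omega.\tag{6}$$
The open boxes $S_a(\Omega)$ of a given level are pairwise disjoint. Indeed, two letters that use the same cube have indices $i$ differing by at least 18.

For a word $w=(a_1,\dots,a_N)$, with $a_j$ of level $j$, put
$$S_w=S_{a_1}\circ\dots\circ S_{a_N},\qquad z_w=\sum_{j=1}^Nr^{j-1}z_{a_j}.$$
For the empty word, $S_w$ is the identity and $z_w=0$. Starting from $F_0$, define
$$F_{N+1}=z_w+r^N\Phi_{N+1}\circ S_w^{-1}\quad\text{on }S_w(\Omega),\qquad |w|=N,$$
and $F_{N+1}=F_N$ elsewhere. By (6), $F_N\circ S_w=z_w+r^NF_0$ on $\Omega$ whenever $|w|=N$. Consequently,
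$$F_{N+1}-F_N=r^N\sum_{|w|=N}(\Phi_{N+1}-F_0)\circ S_w^{-1},\tag{7}$$
where the summands have compact supports in the disjoint boxes $S_w(\Omega)$.

By (5) and Lemma 3.1(ii), every inserted map is $M_1$-regular. By Lemma 3.1(iii) and induction, every $F_N$ is $M_1$-regular. By (7) and Lemma 3.3(i), $F_N$ converges uniformly to an admissible map $F$.

Every point of $\Lambda+[0,1]e$ is the limit of the points $z_w=F_N(S_w(0))$ along the initial segments of an infinite word. It therefore belongs to the compact set $F(\overline\Omega)$. This proves (i).

In case (ii), $S_w^{-1}$ is $\lambda^{-2N}$-Lipschitz. At any two points, at most two summands in (7) are nonzero. Hence the $\alpha$-Hölder constant of $F_{N+1}-F_N$ is at most $2(r\lambda^{-2\alpha})^N$ times that of $\Phi_1-F_0$. These constants are summable by (4). □

**Lemma 3.5.** For $\nu=1,2,\dots$, let $F^\nu$ be admissible, $s_\nu\in\mathbb R$, and $t_\nu>0$. There is a continuous properly quasiconvex map $f:\mathbb R^n\to Z$ such that each set $s_\nu e+t_\nu F^\nu(\overline\Omega)$ is the image under $f$ of a compact set. If every $F^\nu$ is locally $\alpha$-Hölder, then so is $f$.

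**Proof.** Let $F^\nu$ be a limit of $M_\nu$-regular maps as in Definition 3.1. Choose $\xi_\nu>0$ with $\xi_\nu^2\ge M_\nu t_\nu$. Choose points $x_\nu$ such that the cubes $x_\nu+\xi_\nu[-1,1]^k$ are pairwise disjoint and form a locally finite family. Put
$$S^\nu(x,y)=(x_\nu+\xi_\nu x,\ s_\nu+t_\nu y).$$
The map $s_\nu e+t_\nu F^\nu\circ(S^\nu)^{-1}$ equals $F_0$ outside $S^\nu(\Omega)$. Let $F$ equal this map on $S^\nu(\Omega)$, for each $\nu$, and equal $F_0$ elsewhere.

Applied to the approximating maps, the same construction gives 1-regular maps, by Lemma 3.1(ii) and (iii). They converge pointwise to $F$. By Lemmas 3.1(i) and 2.1(ii), the map $f(x,y)=F(x,y+|x|^2/2)$ has the required properties. □

We can now answer (P1).

**Theorem 3.1.** Let $n\ge2$ and let $P$ have nonempty interior in the Banach space $Z$. Every $\sigma$-compact set $A\subset Z$ is contained in the range of a continuous properly quasiconvex map $f:\mathbb R^n\to Z$. If $A$ is compact, $f$ can be chosen so that $A$ lies in the image of a cube.

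**Proof.** By Lemma 3.5, it suffices to show that a nonempty compact set $A$ in the ball $\{\|z\|\le1/4\}$ lies in $F(\overline\Omega)$ for some admissible $F$.

Take $r=1/9$ and finite $(r^j/8)$-nets $A_j\subset A$. Let $D_1=A_1$. For $j\ge2$, let $D_j$ consist of those vectors in $r^{1-j}(A_j-A_{j-1})$ whose norm is at most $1/4$. Given $z\in A$, choose $z_j\in A_j$ within distance $r^j/8$ of $z$. Then
$$z=z_1+\sum_{j\ge2}(z_j-z_{j-1}),\qquad\|z_j-z_{j-1}\|\le r^{j-1}/4.$$
Thus $A\subset\Lambda$, and Lemma 3.4(i) applies. □

**Remark 3.1.** The range of any continuous map on $\mathbb R^n$ is $\sigma$-compact. So proper quasiconvexity places no further restriction on the sets that can be covered.

**Theorem 3.2.** Let $n,m\ge2$, let $P\subset\mathbb R^m$ have nonempty interior, and let $0<\alpha<1/2$. There is a locally $\alpha$-Hölder properly quasiconvex map $f:\mathbb R^n\to\mathbb R^m$ with
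$$\dim f(\mathbb R^n)\ge\min\{m,d\}.$$
If $m<d$, then $f$ can be chosen onto.

**Proof.** Complete $e$ to a basis $e,u_1,\dots,u_{m-1}$ with $\sum_l|u_l|\le1/2$. Let $0<s\le m-1$ and $s<k/(2\alpha)$. Choose $\gamma$ with
$$2\alpha<\gamma<\min\{1,k/s\}.$$
For an integer $\ell\ge9$, put $r=1/\ell$ and $\lambda=r^{1/\gamma}$. Let $D$ consist of $\lceil\ell^s\rceil$ of the $\ell^{m-1}$ vectors
$$r\sum_{l=1}^{m-1}\Bigl(i_l-\frac{\ell-1}{2}\Bigr)u_l,\qquad i_l\in\{0,\dots,\ell-1\}.$$
These have norm at most $1/4$. Since $r=\lambda^\gamma$ and $k/\gamma>s$, condition (4) holds for large $\ell$.

Lemma 3.4 gives a locally $\alpha$-Hölder admissible map $F$ with $\Lambda+[0,1]e\subset F(\overline\Omega)$. In the chosen basis, $\Lambda+[0,1]e$ is a translate of a set as in Lemma 2.5, with $\ell|D|$ digits. Its dimension is therefore at least $1+s$. Let $s$ tend to $\min\{m-1,k/(2\alpha)\}$ along a sequence and apply Lemma 3.5. This proves the first assertion.

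If $m<d$, we may take $s=m-1$. Then
$$\Lambda=\Bigl\{\sum_lc_lu_l:\ |c_l|\le1/2\Bigr\}.$$
The sets $-(\nu/2)e+\nu(\Lambda+[0,1]e)$, $\nu=1,2,\dots$, cover $\mathbb R^m$. Lemma 3.5 gives the second assertion. □

## 4. A Sard-Type Theorem for Properly Quasiconvex Maps

In this section, we show that the Hölder examples of Section 3 cannot be improved. Let $n\ge2$, let $P\subset\mathbb R^m$ be pointed, and let $K\subset\mathbb R^n$ be open and convex. Let $f:K\to\mathbb R^m$ be properly quasiconvex and locally $\alpha$-Hölder, and let $q=\phi\circ f$ as in Section 2.

Let $V$ be the open unit ball of $\mathbb R^k$ and let $V'$ be the closed concentric ball of radius $1/2$. A *chart* consists of affine coordinates $(x,y)$ in which $\overline V\times[0,1]\subset K$, together with a nondegenerate compact interval $J$ such that
$$q(x,0)<\min J,\qquad q(x,1)>\max J\qquad(x\in\overline V).$$
Its *core* is the set $(V'\times[0,1])\cap q^{-1}(J)$.

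**Lemma 4.1.** All but countably many values of $f$ are taken on the cores of a countable family of charts.

**Proof.** By Lemma 2.2, $f$ is constant on the set of minimizers of $q$. Let $a\in K$ not be a minimizer. Choose an open ball $O\subset K$ on which $q<q(a)$, and choose $\varepsilon>0$ such that $O'=a+\varepsilon(a-O)\subset K$. By quasiconvexity, $q\ge q(a)$ on $[a,z]$ for every $z\in O'$.

If $q=q(a)$ on $O'$, then $f=f(a)$ on $O'$ by Lemma 2.2. Only countably many values have a preimage with nonempty interior.

Otherwise, $a$ lies inside a segment $[o,z]$ with $q(o)<q(a)<q(z)$. A thin cylinder around this segment and a short interval around $q(a)$ form a chart whose core is a neighborhood of $a$. The Lindelöf property completes the proof. □

Fix a chart. For $x\in\overline V$ and $c\in J$, put
$$g_c(x)=\max\{y\in[0,1]:q(x,y)\le c\},\qquad U(x,c)=f(x,g_c(x)).$$
The function $g_c$ is concave and upper semicontinuous, and $q(x,g_c(x))=c$. By compactness, there is $\eta_0>0$ such that $g_c(x)\le1-\eta_0$ for all $x$ and $c$.

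**Lemma 4.2.** There is $L\ge1$ such that the following hold for all $x,x'\in V$, $c\in J$, $p\in\partial g_c(x)$, and $p'\in\partial g_c(x')$.

(i) If $y\in[0,1]$ and $q(x,y)=c$, then $f(x,y)=U(x,c)$. The map $U$ is continuous on $V\times J$.

(ii) If $g_c(x)+\langle p,x'-x\rangle<y'\le1$, then $q(x',y')>c$ and $f(x',y')\ge U(x,c)$.

(iii) If $c'\in J$ and $c<c'$, then $U(x,c)\le U(x,c')$ and $|U(x,c')-U(x,c)|\le c'-c$.

(iv) $|U(x,c)-U(x',c)|\le L\langle p-p',x'-x\rangle^\alpha$.

**Proof.** In (i), the inequality $q(x,0)<c$ and quasiconvexity give $q\ge c$ on the vertical segment from $y$ to $g_c(x)$. Lemma 2.2 yields the equality. If $(x_j,c_j)\to(x,c)$, every cluster point $y$ of $g_{c_j}(x_j)$ satisfies $q(x,y)=c$. This gives continuity.

In (ii), the segment from $(x,g_c(x))$ to $(x',y')$ lies strictly above the graph of $g_c$, except at its first point. Lemma 2.2 applies. Part (iii) follows from (ii) with $x'=x$.

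For (iv), put $\Delta=\langle p-p',x'-x\rangle$ and $y'=g_c(x)+\langle p,x'-x\rangle$. Concavity gives
$$g_c(x')\le y'\le g_c(x')+\Delta.$$
If $\Delta\ge\eta_0$, the estimate follows from the boundedness of $U$. If $\Delta<\eta_0$, then (ii) and continuity give $f(x',y')\ge U(x,c)$. Hence
$$|f(x',y')-U(x,c)|\le q(x',y')-q(x',g_c(x')).$$
Both the right-hand side and $|f(x',y')-U(x',c)|$ are at most a constant times $\Delta^\alpha$. □

The following lemma is what excludes the critical exponent.

**Lemma 4.3.** For almost every $(x,c)\in V\times J$,
$$U(x+\xi,c)-U(x,c)=o(|\xi|^{2\alpha})\qquad(\xi\to0).\tag{8}$$

**Proof.** The functionals $\phi+\psi$, with $\psi\in P^*$, span the dual of $\mathbb R^m$. It suffices to prove (8) for $W=(\phi+\psi)\circ U$, with $\psi$ fixed. The function $u=(\phi+\psi)\circ f$ is quasiconvex, and
$$f(a)\le f(b)\ \Longrightarrow\ u(b)-u(a)\ge q(b)-q(a).\tag{9}$$
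For $t\in\mathbb R$, define
$$V_t=\Bigl\{x\in V:\min_{0\le y\le1}u(x,y)<t\Bigr\},\qquad h_t(x)=\max\{y\in[0,1]:u(x,y)\le t\}.$$
The set $V_t$ is open and convex, and $h_t$ is concave on it.

*Step 1: The two graphs are tangent.* Fix $(x,c)$ and put $t=W(x,c)$. At a minimizer of $q(x,\cdot)$, we have $q<c$ and, by Lemma 2.2, $f\le U(x,c)$. Hence $x\in V_t$ by (9).

By Lemma 4.2(ii) and (9), $u>t$ strictly above every supporting plane of $g_c$ at $x$. Thus $h_t(x)=g_c(x)$ and $\partial g_c(x)\subset\partial h_t(x)$.

For $x'$ near $x$, we have $h_t(x')<1$, and so $u(x',h_t(x'))=t$. Therefore, for some constant $C$,
$$|W(x',c)-W(x,c)|\le C|g_c(x')-h_t(x')|^\alpha.\tag{10}$$
If $g_c(x')>h_t(x')$, then $W(x',c)>t$ by the definition of $h_t$. If $g_c(x')<h_t(x')$, then $W(x',c)<t$ by Lemma 4.2(ii), applied at $x'$, and (9).

*Step 2: Both graphs have second-order expansions.* The functions $g_c(x)$ and $h_t(x)$ are jointly upper semicontinuous, and they are continuous in $x$. The sets where they lack a second-order expansion in $x$ are therefore Borel. By Lemma 2.3(ii) and the Fubini theorem, these are null sets in the variables $(x,c)$ and $(x,t)$, respectively.

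By Lemma 4.2(iii) and (9),
$$W(x,c')-W(x,c)\ge c'-c\qquad(c<c').$$
So preimages of null sets under $W(x,\cdot)$ are null. By the Fubini theorem again, for almost every $(x,c)$, both $g_c$ and $h_t$, with $t=W(x,c)$, have second-order expansions at $x$. By Step 1,
$$g_c(x+\xi)-h_t(x+\xi)=Q(\xi)+o(|\xi|^2)$$
for some quadratic form $Q$.

*Step 3: The form vanishes almost everywhere.* If $Q\ne0$, then $Q(v)\ne0$ for some rational vector $v$. By the last part of Step 1, $x$ is then a strict local extremum of $W(\cdot,c)$ on the line $x+\mathbb Rv$.

A function of one variable has only countably many strict local extrema. For each $v$, the pairs $(x,c)$ with this property form a Borel set, which is therefore null. Hence $Q=0$ almost everywhere, and (10) gives the result. □

**Lemma 4.4.** Put $s=k/(2\alpha)$. The quantity
$$\delta^s\mathcal N(U(V',c),\delta)$$
is bounded for $c\in J$ and $0<\delta\le1$. For almost every $c$, it tends to zero as $\delta\to0$.

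**Proof.** Fix $c$, apply Lemma 2.4 to $g_c$, and put $\Gamma=X^{-1}(V')$. Since $0\le g_c\le1$, supergradients at points of $V'$ have norm at most 2. Hence $\Gamma$ is a compact subset of $\{|\zeta|\le3\}$. Also $X(\Gamma)=V'$.

Define $\Psi(\zeta)=U(X(\zeta),c)$ on $\Gamma$. Lemma 4.2(iv), with $p=X(\zeta)-\zeta$ and $p'=X(\zeta')-\zeta'$, gives
$$|\Psi(\zeta)-\Psi(\zeta')|\le L\langle X(\zeta)-X(\zeta'),\zeta-\zeta'\rangle^\alpha\le L|\zeta-\zeta'|^{2\alpha}.\tag{11}$$
Put $\eta=(\delta/L)^{1/(2\alpha)}$. Subsets of $\Gamma$ of diameter at most $\eta$ have images of diameter at most $\delta$. This proves the uniform bound.

Now let $c$ be such that (8) holds for almost every $x$. Below, $C$ denotes constants depending only on $k$. Fix $0<\varepsilon<1$ and partition $\mathbb R^k$ into cubes of side $\eta/\varepsilon$. If $\zeta$ lies in the cube $Q$, put
$$\nu_\delta(\zeta)=\mathcal N(\Psi(Q\cap\Gamma),\delta).$$
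This step function is bounded by $C\varepsilon^{-k}$. We claim that
$$\limsup_{\delta\to0}\nu_\delta(\zeta)\le C\varepsilon^{1-k}\quad\text{for almost every }\zeta.\tag{12}$$

For $\zeta\notin\Gamma$, we have $\nu_\delta(\zeta)=0$ for small $\delta$. By Lemma 2.3(i), at almost every $\zeta\in\Gamma$ the derivative $A=DX(\zeta)$ exists, and either (8) holds at $X(\zeta)$ or $A$ is singular.

In the first case, $\Psi(Q\cap\Gamma)$ has diameter $o(\eta^{2\alpha})=o(\delta)$. So $\nu_\delta(\zeta)=1$ for small $\delta$.

In the second case, the quadratic form $\langle A\xi,\xi\rangle$ lies between 0 and $|\xi|^2$, and it vanishes at some unit vector $v$. Hence $\langle A\xi,\xi\rangle\le|\pi\xi|^2$, where $\pi$ is the orthogonal projection onto $v^\perp$. Cut $Q$ into at most $C\varepsilon^{1-k}$ pieces whose projections have diameter at most $\eta/2$. For $\zeta',\zeta''$ in the same piece, differentiability at $\zeta$ gives
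$$\langle X(\zeta')-X(\zeta''),\zeta'-\zeta''\rangle\le\eta^2/4+o(\eta^2).$$
For small $\delta$, the first inequality in (11) shows that the part of $\Gamma$ in each piece has an image of diameter at most $\delta$. This proves (12).

Finally,
$$\eta^k\mathcal N(\Psi(\Gamma),\delta)\le\varepsilon^k\int\nu_\delta(\zeta)\,d\zeta.$$
For small $\delta$, the functions $\nu_\delta$ vanish outside $\{|\zeta|\le4\}$. By (12) and the Fatou lemma for bounded functions, the upper limit of the right-hand side is at most $C\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete. □

**Theorem 4.1.** Let $n\ge2$, let $P\subset\mathbb R^m$ be pointed, and let $K\subset\mathbb R^n$ be open and convex. If $f:K\to\mathbb R^m$ is properly quasiconvex and locally $\alpha$-Hölder, then
$$\mathcal H^d(f(K))=0,\qquad d=1+\frac{n-1}{2\alpha}.$$

**Proof.** By Lemmas 4.1 and 4.2(i), it suffices to show that $\mathcal H^d(U(V'\times J))=0$ in each chart.

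Cut $J$ into equal intervals $I$ of length $\delta$, and put $N_I=\mathcal N(U(V'\times I),3\delta)$. By Lemma 4.2(iii),
$$N_I\le\mathcal N(U(V',c),\delta)\quad\text{for every }c\in I.$$
Let $\omega_\delta$ be the step function equal to $\delta^{d-1}N_I$ on $I$. By Lemma 4.4, these functions are uniformly bounded and tend to zero almost everywhere. Hence
$$\sum_IN_I(3\delta)^d=3^d\int_J\omega_\delta(c)\,dc\longrightarrow0.\qquad\square$$

Theorems 3.2 and 4.1 together answer (P2) and (P3).

**Corollary 4.1.** Let $n,m\ge2$, let $P\subset\mathbb R^m$ be pointed with nonempty interior, and let $0<\alpha<1/2$. Among the locally $\alpha$-Hölder properly quasiconvex maps $f:\mathbb R^n\to\mathbb R^m$,
$$\max_f\ \dim f(\mathbb R^n)=\min\Bigl\{m,\ 1+\frac{n-1}{2\alpha}\Bigr\}.$$

**Corollary 4.2.** Let $m\ge n\ge2$ and let $P\subset\mathbb R^m$ be pointed with nonempty interior. The following are equivalent:

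(i) some locally $\alpha$-Hölder properly quasiconvex map sends $\mathbb R^n$ onto $\mathbb R^m$;

(ii) some such map from $\mathbb R^n$ into $\mathbb R^m$ has a range of positive Lebesgue measure;

(iii) $\alpha<\dfrac{n-1}{2(m-1)}$.

**Proof.** Condition (iii) means that $m<d$, and it forces $\alpha<1/2$. So (iii) implies (i) by Theorem 3.2, and (i) implies (ii). If (iii) fails, then $d\le m$, and Theorem 4.1 excludes (ii). □

**Remark 4.1.** The restriction $\alpha<1/2$ in Corollary 4.1 is needed. If $\alpha\ge1/2$, apply the lemmas with exponent $1/2$. On a compact segment in $V$, the slope of $g_c$ is monotone and bounded. Lemma 4.2(iv) and the Cauchy–Schwarz inequality then make $U(\cdot,c)$ absolutely continuous on that segment. By Lemma 4.3, the Fubini theorem, and continuity, $U$ does not depend on $x$. The range is thus covered by countably many Lipschitz curves and has dimension at most 1. In particular, Corollary 4.2 holds for $2\le m<n$ with (iii) replaced by $\alpha<1/2$.

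## 5. Debreu-Type Equilibrium Problem

In this section, we apply the preceding results to the strong Debreu-type problem of Ref. 3, with fixed cones. Player $i$ has a compact convex strategy set $X_i$, a constraint map $S_i$, and a cost $\varphi_i$ with values in a space ordered by $P_i$. The strategies of the other players are denoted by $x^i$.

**(Debreu VEP)(I)** Find $\bar x\in\prod_iX_i$ such that, for each $i$, $\bar x_i\in S_i(\bar x)$ and
$$\varphi_i(\bar x^i,y_i)-\varphi_i(\bar x)\in P_i,\qquad\forall y_i\in S_i(\bar x).$$

Theorem 5.1 of Ref. 3 assumes that the costs are continuous and properly quasiconvex in each argument, and that each $P_i^*$ has a weak\* compact convex base. We fix the strategies of the other players and consider $f=\varphi_i(x^i,\cdot)$ on $K=X_i$.

Theorem 4.1 concerns open domains. The dimension bound also holds on compact strategy sets, boundary included.

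**Theorem 5.1.** Let $n\ge2$, let $K\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $P\subset\mathbb R^m$ be pointed. If $f:K\to\mathbb R^m$ is $\alpha$-Hölder and properly quasiconvex, then
$$\mathcal N(f(K),\delta)=O(\delta^{-d})\qquad(\delta\to0).$$
If $m\ge2$, $P$ has nonempty interior, and $\alpha<1/2$, the supremum of $\dim f(K)$ over these maps is $\min\{m,d\}$.

**Proof.** Assume that $K$ contains the closed ball of radius $\rho$ centered at 0. For small $\delta$, put
$$\eta=\delta^{1/(2\alpha)},\qquad K'=(1-2\eta^2/\rho)K.$$
The closed $2\eta^2$-neighborhood of $K'$ lies in $K$, and every point of $f(K)$ is within $O(\delta)$ of $f(K')$. It therefore suffices to cover $f(K')$.

Let $o$ minimize $q$ on $K'$, and consider the $O(1/\delta)$ levels $q(o)+j\delta$, $j\ge0$, that lie below $\max_Kq$. Let $z\in K'$. If $q(z)=q(o)$, then $f(z)=f(o)$ by Lemma 2.2. Otherwise, let $c$ be the largest level strictly below $q(z)$, and let $a$ be the last point of $[o,z]$ in $K_c=\{q\le c\}$. Then $q(a)=c$, and $|f(z)-f(a)|\le\delta$ by Lemma 2.2. The point $a$ lies on the boundary of $K_c$. Choose a unit outer normal $\nu$ there.

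Let $(a,\nu)$ and $(a',\nu')$ be two such pairs for the same level, with
$$|(a+\nu)-(a'+\nu')|\le\eta.$$
Since $\langle\nu-\nu',a-a'\rangle\ge0$, both $|a-a'|$ and $|\nu-\nu'|$ are at most $\eta$. Hence
$$\langle\nu,a-a'\rangle\le\langle\nu-\nu',a-a'\rangle\le\eta^2.$$
The point $b=a'+2\eta^2\nu$ belongs to $K$ and satisfies $\langle\nu,b-a\rangle>0$. So $(a,b]$ misses $K_c$, and Lemma 2.2 gives
$$|f(b)-f(a)|\le q(b)-q(a')=O(\delta).$$
Also $|f(b)-f(a')|=O(\delta)$. Therefore $|f(a)-f(a')|=O(\delta)$.

The points $a+\nu$ lie on the boundary of the closed 1-neighborhood of $K_c$. This boundary is the image of a fixed large sphere under a nearest-point projection, which is 1-Lipschitz. It is thus covered by $O(\eta^{-k})$ sets of diameter $\eta$. Altogether, $f(K)$ is covered by $O(\delta^{-1}\eta^{-k})=O(\delta^{-d})$ sets of diameter $O(\delta)$.

For the last assertion, restrict the map of Theorem 3.2 to the dilates $jK$, whose union is $\mathbb R^n$, and rescale. □

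With continuity alone, a player having two decision variables can have arbitrarily complicated preferences. Give $\ell^\infty$ its coordinatewise order. The positive cone has nonempty interior, so its dual has a weak\* compact convex base.

**Theorem 5.2.** There is a continuous properly quasiconvex map $f:[0,1]^2\to\ell^\infty$ with the following properties:

(i) every compact metrizable space with a closed partial order embeds, topologically and as an ordered set, in the range of $f$;

(ii) there is no finite family of real functions $u_1,\dots,u_m$ on $[0,1]^2$ such that
$$f(a)\le f(b)\iff u_l(a)\le u_l(b)\ \text{ for all }l.$$

**Proof.** The set $A=\prod_{j\ge1}[0,2^{-j}]$ is compact in $\ell^\infty$. Theorem 3.1 and an affine change of variables give $f$ with $A\subset f([0,1]^2)$.

By Nachbin's theorem (Ref. 16), whenever $a\not\le b$ in a compact Hausdorff space with a closed partial order, some continuous increasing function $w$ with values in $[0,1]$ satisfies $w(a)>w(b)$. In the metrizable case, the Lindelöf property shows that countably many such functions $w_j$ suffice for all pairs. The map $a\mapsto(2^{-j}w_j(a))_j$ is the embedding required in (i).

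For (ii), we use the standard example of Dushnik and Miller (Ref. 17). Since $A\subset f([0,1]^2)$, there are points $a_1,\dots,a_{m+1}$ and $b_1,\dots,b_{m+1}$ such that $f(a_i)\le f(b_j)$ exactly when $i\ne j$. If the functions $u_l$ existed, then for each $i$ there would be an $l$ with $u_l(a_i)>u_l(b_i)$. Two different indices $i,j$ would share the same $l$, giving
$$u_l(a_i)>u_l(b_i)\ge u_l(a_j)>u_l(b_j)\ge u_l(a_i),$$
which is impossible. □

**Remark 5.1.** Let $P\subset\mathbb R^m$ be pointed and let $f$ be continuous and properly quasiconvex. By Lemma 2.2, the strong minimizers of $f$ on a convex set are exactly the minimizers of the scalar function $q$. One scalar criterion thus locates the best replies, but their values need not form a small set. If $f$ is defined on the plane, each point $a$ lies in a closed half-plane missing the open convex set $\{q<q(a)\}$, and $a$ is a strong minimizer on that half-plane. For the onto maps of Theorem 3.2 with $n=2$, every vector of $\mathbb R^m$ is therefore the strong optimal value of the same cost function under a single linear constraint.
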